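\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{On Reward Rates Sustainable from a Single Stream of Experience\\
Beyond Weakly Communicating MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show exactly what reward rate can be earned from a single stream of experience when some actions may lead to a trap. The agent knows a class of finite MDPs that contains its world, and a fallback policy that returns it safely to the start. In every MDP of the class, its probability of ever being trapped must be arbitrarily small. For all semialgebraic and subanalytic classes, we prove that a behavior can be sustained forever if and only if the agent can safely reach it and the danger in nearby MDPs vanishes faster than the evidence against them, under a suitable weighting. One agent earns the best sustainable rate in all MDPs of the class. For semialgebraic classes it is decidable whether this rate is always optimal. When it is optimal, we also determine the optimal regret in each individual MDP. It is $T^{w+o(1)}$ for an explicit exponent $w$, which can be any rational number in $[0,1)$, whereas regret is logarithmic in communicating MDPs. Finally, we show that the criterion fails without regularity of the class, by finding an exact iterated-logarithm threshold in a one-state family.
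\end{abstract}

\section{Introduction}

An agent in a continuing problem has one life. Nothing resets it, and it is judged by its reward rate, the long-run average reward per step. Most of the theory for this setting concerns worlds in which no mistake is permanent. For finite Markov decision processes (MDPs), the usual form of this assumption is weak communication. Wan \& Sutton (2022) studied RVI Q-learning (Abounadi, Bertsekas, \& Borkar 2001) and Differential Q-learning (Wan, Naik, \& Sutton 2021) under this assumption. Following Bartlett \& Tewari (2009), they presented it as the limit of what a single stream of experience can solve. Later work completed and sharpened their analysis (Wan, Yu, \& Sutton 2024; Yu, Wan, \& Sutton 2025) and studied policy learning from one trajectory (Lee, Ryu, \& Aggarwal 2026), within the same limit.

The reason for the limit is that an untried action might lead to a trap. This reason applies to an agent that knows nothing about its world. An agent that knows a class of possible worlds may be able to infer danger from harmless observations. We ask where the limit lies for such an agent, if it must have a small probability of being trapped over its whole infinite life, whichever world in the class is the true one.

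Several lines of work answer parts of this question. Ryabko \& Hutter (2008) give sufficient conditions for learning in countable classes of general environments. In environments with traps they compete with the value that remains after the worst history, and they leave open a necessary and sufficient condition for uncountable classes. For \emph{finite} classes of MDPs, Raskin \& Sankur (2014) and Chatterjee et al.\ (2025) decide whether an objective can be met with probability arbitrarily close to one. In a finite class, distinct models are separated and positive trap probabilities are bounded away from zero. Neither holds in a typical parametric model. Safe exploration methods preserve a way home (Moldovan \& Abbeel 2012) or grow a safe set using the smoothness of a measured safety function (Sui et al.\ 2015; Turchetta, Berkenkamp, \& Krause 2016). The guarantees of the latter cover actions that satisfy a constraint with a margin, but a trap probability of zero has no margin. Saligrama (2026) bounds the regret of uniformly safe controllers from below by the information they can obtain before committing. None of these results determines what can be earned forever when trap probabilities can be arbitrarily close to zero.

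The following example shows what is new in that case. A machine has unknown wear $\theta\in[0,1/4]$. There is one state and there are two actions. Action \texttt{inspect} is harmless. It pays $1/2$ with probability $1/2+\theta$ and pays $0$ otherwise. Action \texttt{work} destroys the machine with probability $h(\theta)$ and pays $1$ otherwise, where $h(\theta)=0$ only for $\theta=0$. An off-policy learner that only inspects can identify the optimal policy in the limit, at no risk. Following that policy is harder. No finite amount of data excludes a tiny positive $\theta$, and any positive $\theta$ eventually destroys a machine that works forever. So the agent has to keep inspecting. For $h(\theta)=\theta^\alpha$ with $\alpha$ rational, we will see that the optimal rate can be earned if and only if $\alpha>2$, and that the regret at $\theta=0$ is then $T^{2/\alpha+o(1)}$. In communicating MDPs, regret in a fixed MDP is logarithmic (Jaksch, Ortner, \& Auer 2010; Boone \& Maillard 2025).

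In this paper, we solve the problem for every subanalytic class of finite MDPs that has a fallback policy. We determine the part of each MDP that can be explored, the reward rate that can be sustained, and the optimal exponent of the regret. The proof has two main steps: 1) showing that the visit counts of any safe agent, however it adapts and randomizes, are confined by a deterministic barrier, and 2) showing that this barrier follows power laws, which a greedy agent tracks without knowing them. We also solve the example for non-algebraic $h$, where an iterated logarithm appears.

\section{Preliminaries}

Let $\calS$, $\calA$, and $\calR\subset[0,1]$ be finite sets of states, actions, and rewards, and let $s_0\in\calS$ be the start state. Write $\calX\doteq\calS\times\calA$ for the set of \emph{pairs} and $\calY\doteq(\calS\times\calR)\cup\{\dagger\}$ for the set of \emph{outcomes}. We identify an MDP with its dynamics $p$, which gives a distribution $p(\cdot\mid x)$ on $\calY$ for each pair $x$. The outcome $\dagger$ puts the agent in an absorbing trap with zero reward, and we then say that the agent \emph{fails}. The \emph{hazard} of a pair is $h_x(p)\doteq p(\dagger\mid x)$. For $C\subseteq\calX$, let $h_C(p)\doteq\sum_{x\in C}h_x(p)$.

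A \emph{class} $\calP$ is a set of such MDPs. An \emph{agent} is a randomized history-dependent policy. It may depend on $\calP$ but not on the true MDP $p\in\calP$. At time $t$ it uses a pair $X_t=(S_t,A_t)$ and receives a reward $R_{t+1}$. Its average reward is $\bar R_T\doteq\frac1T\sum_{t=1}^TR_t$. An agent is \emph{$\delta$-safe} if $\bbP_q(\text{it ever fails})\le\delta$ for every $q\in\calP$. The following assumption holds throughout.

\begin{assumption}\label{assu:fallback}
There is a set $F\subseteq\calX$, containing at least one pair at each state, such that in every $p\in\calP$ we have $h_F(p)=0$ and $s_0$ can be reached from every state using pairs in $F$.
\end{assumption}

The \emph{fallback policy} chooses uniformly among the pairs of $F$ at the current state. The class of all communicating MDPs on $\calS$ satisfies the assumption with $F=\calX$. We do not assume that the transition graph is known, or that positive probabilities are bounded away from zero.

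The \emph{states of} a set $C\subseteq\calX$ are those at which $C$ has a pair. A nonempty set $C$ is a \emph{component} of $p$ if $h_C(p)=0$, every possible successor of a pair in $C$ is a state of $C$, and the states of $C$ can all reach one another using $C$. These are the end components of de Alfaro (1997), and each is a communicating MDP. Choosing uniformly among the pairs of $C$ gives a stationary distribution $\mu_C$, which is positive on $C$, and a reward rate $r(C)$.

Let $Z_p$ be the set of zero-hazard pairs whose states can be reached from $s_0$ using zero-hazard pairs. It is a component by Assumption~\ref{assu:fallback}, and a policy that never fails uses no other pairs. The \emph{optimal reward rate} $r_*(p)$ is the best rate among policies that never fail, that is, the largest $r(C)$ over components $C\subseteq Z_p$. The optimality equation
\begin{align}
Q(s,a)=\sum_{s',r}p(s',r\mid s,a)\Big(r-r_*(p)+\max_{a':(s',a')\in Z_p}Q(s',a')\Big),\quad\forall\,(s,a)\in Z_p, \label{eq:opt}
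\end{align}
has a solution (Puterman 1994). Fix one, and define the gap $\Delta(s,a)\doteq\max_{a':(s,a')\in Z_p}Q(s,a')-Q(s,a)$. Steps outside $Z_p$, including those in the trap, are given gap $1$. The \emph{regret} is $\Reg_T\doteq\sum_{t<T}\Delta(X_t)$. While the agent stays in $Z_p$, the regret differs from $T(r_*(p)-\bar R_T)$ by a bounded term and a martingale with bounded increments. Averaging \eqref{eq:opt} under $\mu_C$ gives $r_*(p)-r(C)=\sum_x\mu_C(x)\Delta(x)$. So for a component $C\subseteq Z_p$, whichever solution was fixed,
\begin{align}
r(C)=r_*(p)\iff\Delta(x)=0\ \text{ for all }x\in C. \label{eq:gap}
\end{align}
We call $C$ \emph{optimal} in this case and \emph{suboptimal} otherwise.

We say that $\calP$ is \emph{solvable} if for every $\delta\in(0,1)$ there is a $\delta$-safe agent such that
\[
\bbP_p\Big(\liminf_{T\to\infty}\bar R_T\ge r_*(p)\Big)\ge1-\delta,\quad\forall\,p\in\calP .
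\]

Evidence will be measured by the squared Hellinger distance $H^2(\mu,\nu)\doteq\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$. When the true MDP $p$ is fixed, we write
\[
d_x(q)\doteq H^2\big(p(\cdot\mid x),q(\cdot\mid x)\big),\qquad d_C(q)\doteq\sum_{x\in C}d_x(q).
\]
Note that $h_x(q)\le d_x(q)$ whenever $h_x(p)=0$. The letter $\Gamma$ denotes constants that depend only on $p$ and $\calP$.

\section{Solvability Results}

In this section, we state what a safe agent can explore, what rate it can earn, and how fast it can approach that rate.

Fix $p\in\calP$. A set $B\subseteq\calX$ \emph{vouches for} a pair $x$ if
\begin{align}
\sup\{h_x(q): q\in\calP,\ d_B(q)\le z\}\to0\quad\text{as }z\downarrow0. \label{eq:vouch}
\end{align}
Taking $q=p$ shows that then $h_x(p)=0$. Let $B_0$ consist of the pairs of $F$ at the states reachable from $s_0$ using $F$. Given $B_i$, suppose that it vouches for a pair $x\notin B_i$ at one of its states. Form $B_{i+1}$ by adding $x$, together with the pairs of $F$ at all states reachable using $F$ from the possible successors of $x$. Continue until no such $x$ remains. The result is a chain
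\begin{align}
B_0\subset B_1\subset\dots\subset B_L \label{eq:chain}
\end{align}
of components. Each has $s_0$ as a state, and $B_i$ vouches for every pair of $B_{i+1}$. We call $B_p\doteq B_L$ the \emph{core} of $p$. It does not depend on the choices made: vouching is preserved when $B$ grows, so by induction the last set of one chain contains every set of any other. The construction is an analogue of the safe-set expansion of Sui et al.\ (2015) and Turchetta et al.\ (2016).

\begin{theorem}\label{thm:core}
Let $\calP$ be any class satisfying Assumption~\ref{assu:fallback}.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is a $\delta$-safe agent that, in every $p\in\calP$, uses every pair of $B_p$ infinitely often with probability at least $1-\delta$.
\item[(b)] In $p$, any $\delta$-safe agent uses a pair outside $B_p$ with probability at most $\Gamma\delta$.
\end{enumerate}
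\end{theorem}

Using a pair infinitely often is much weaker than using it a positive fraction of the time. To describe the latter, let $\calE_p$ be the set of components contained in $B_p$. A \emph{schedule} $u$ assigns a rational exponent $u_C\in(0,1]$ to each $C\in\calE_p$, with largest exponent $1$. It describes an agent that has spent about $T^{u_C}$ steps in $C$ by time $T$. Define
\[
D_u(q)\doteq\max_{C\in\calE_p}d_C(q)^{1/u_C}.
\]
Such an agent can tell $q$ from $p$ at a time of about $1/D_u(q)$. The schedule is \emph{safe} if it has taken negligible risk in $q$ by then:
\begin{align}
h_C(q)=o\big(D_u(q)^{u_C}\big)\quad\text{as }D_u(q)\to0\text{ with }q\in\calP,\quad\forall\,C\in\calE_p. \label{eq:safe}
\end{align}
Precisely, for every $\epsilon>0$ we require $h_C(q)\le\epsilon D_u(q)^{u_C}$ whenever $D_u(q)$ is small enough, including when it is zero.

A component $C\in\calE_p$ is \emph{sustainable} if some safe schedule has $u_C=1$. Define
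\begin{align}
\rho(p)&\doteq\max\{r(C): C\text{ is sustainable}\},\\
w(p)&\doteq\inf_{u\text{ safe}}\ \max\{u_C: C\in\calE_p\text{ is suboptimal}\},
\end{align}
where the maximum of the empty set is $0$. Our main results hold under the following regularity assumption.

\begin{assumption}\label{assu:tame}
$\calP$ is a subanalytic subset of $\mathbb{R}^{\calX\times\calY}$.
\end{assumption}

This covers every semialgebraic class, that is, every class described by finitely many polynomial equations and inequalities. It also covers the image of a compact box of parameters under any real-analytic map, and finite unions and differences of such classes.

\begin{theorem}\label{thm:rate}
Suppose Assumptions~\ref{assu:fallback} and \ref{assu:tame} hold.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is a $\delta$-safe agent such that $\bbP_p(\liminf_T\bar R_T\ge\rho(p))\ge1-\delta$ for all $p\in\calP$.
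\item[(b)] For every $p\in\calP$ and $\eta>0$ there is a $\delta>0$ such that every $\delta$-safe agent satisfies $\limsup_T\bbP_p(\bar R_T>\rho(p)+\eta)\le\eta$.
\end{enumerate}
Consequently, $\calP$ is solvable if and only if $\rho(p)=r_*(p)$ for all $p\in\calP$.
\end{theorem}

\begin{theorem}\label{thm:regret}
Suppose Assumptions~\ref{assu:fallback} and \ref{assu:tame} hold, and let $\calP_*\doteq\{p\in\calP:\rho(p)=r_*(p)\}$. For $p\in\calP_*$, the exponent $w(p)$ is a rational number in $[0,1)$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is a $\delta$-safe agent such that $\bbP_p(\Reg_T\le T^{w(p)+o(1)}\text{ as }T\to\infty)\ge1-\delta$ for all $p\in\calP_*$.
\item[(b)] For $p\in\calP_*$ and $0\le v<w(p)$, every $\delta$-safe agent satisfies $\limsup_T\bbP_p(\Reg_T\le T^v)\le\Gamma\sqrt\delta$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} In a class of communicating MDPs there are no hazards, so every schedule is safe, $\rho=r_*$, and $w=0$. The convergence theorems of Wan \& Sutton (2022) assume that every pair is visited a positive fraction of the time. On the core, this corresponds to the schedule $u\equiv1$, which is safe exactly when $h_{B_p}(q)=o(d_{B_p}(q))$.

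\begin{corollary}\label{cor:decide}
For rational rewards, it is decidable whether a semialgebraic class with rational coefficients that satisfies Assumption~\ref{assu:fallback} is solvable.
\end{corollary}

\begin{corollary}\label{cor:convex}
If $\calP$ is convex and satisfies Assumptions~\ref{assu:fallback} and \ref{assu:tame}, then $C\in\calE_p$ is sustainable if and only if $h_C(q)=0$ for all $q\in\calP$.
\end{corollary}

Thus convex prior knowledge, such as a polytope of linear mixture models, may let an agent try a possibly dangerous action infinitely often, but never makes that action sustainable.

Now consider the machine with $h(\theta)=\theta^\alpha$, where $\alpha>0$ is rational and $F=\{\texttt{inspect}\}$. If $\theta>0$, then $Z_p=F$ and $\rho(p)=r_*(p)$. Let $p$ be the MDP with $\theta=0$, whose core contains both actions. Against the alternative $\theta$, we have $d_{\texttt{inspect}}\asymp\theta^2$ and $d_{\texttt{work}}\asymp\theta^\alpha$. Let $v_I$ and $v_W$ be the largest exponents of components containing \texttt{inspect} and \texttt{work}, respectively. Then $D_u\asymp\max(\theta^{2/v_I},\theta^{\alpha/v_W})$, and \eqref{eq:safe} holds if and only if $\alpha v_I>2v_W$. If $\alpha\le2$, then $\rho(p)=1/4$ although $r_*(p)=1$. If $\alpha>2$, the class is solvable and $w(p)=2/\alpha$. So every rational number in $(0,1)$ occurs as an exponent.

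Our last result solves the same example for hazards close to $\theta^2$.

\begin{theorem}\label{thm:lil}
Let $\psi:(0,1/4]\to[1,\infty)$ be nonincreasing. The machine class with $h(0)=0$ and $h(\theta)=\theta^2/\psi(\theta)$ is solvable if and only if $\psi(\theta)/\log\log(1/\theta)\to\infty$ as $\theta\downarrow0$.
\end{theorem}

For $\psi(\theta)=1+\log\log(1/\theta)$, the schedule $u\equiv1$ is safe and yet the class is not solvable. So Assumption~\ref{assu:tame} cannot be dropped from Theorem~\ref{thm:rate}.

\section{Characterization of Safe Visit Counts}\label{sec:counts}

In this section, we relate the visit counts of an arbitrary safe agent to safe schedules. We fix $p\in\calP$ and suppose that both assumptions hold.

Call a set or function \emph{definable} if it is obtained from $\calP$ by a first-order formula over the reals using $+$, $\times$, $<$, and real constants. Such sets are globally subanalytic. We use two standard facts about them (Miller 1994; van den Dries \& Miller 1996, Section 4).
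\begin{itemize}
\item[(F1)] From a definable family of nonempty sets, one can choose an element of each set by a definable function.
\item[(F2)] For a definable real function $f(z,t)$, there is a finite set of rational numbers such that, for each $z$, either $f(z,t)=0$ for all large $t$, or $f(z,t)\sim ct^\alpha$ as $t\to\infty$ with $c\ne0$ and $\alpha$ in that set.
\end{itemize}
By (F2), if $\phi$ is definable and $\phi(z)\to0$ as $z\downarrow0$, then $\phi(z)\le z^\sigma$ for some rational $\sigma>0$ and all small $z>0$.

\begin{lemma}\label{lem:exist}
A safe schedule exists. For every safe schedule $u$ there is a rational $\sigma>0$ such that $h_C(q)\le D_u(q)^{u_C+\sigma}$ for all $C\in\calE_p$ and all $q\in\calP$ with $D_u(q)$ small enough.
\end{lemma}

\begin{proof}
Consider the chain \eqref{eq:chain}. By \eqref{eq:vouch} and (F2), there is a rational $\gamma\in(0,1)$ such that $h_{B_{i+1}}(q)\le d_{B_i}(q)^{2\gamma}$ for all $i<L$, whenever $d_{B_i}(q)$ is small. Give $B_i$ the exponent $\gamma^i$, and give all other components the exponent $\gamma^L$. Then $d_{B_i}\le D_u^{\gamma^i}$, and so $h_{B_{i+1}}\le D_u^{2\gamma^{i+1}}$ when $D_u$ is small. Also $h_{B_0}=0$, and $h_C\le h_{B_L}$ for all $C\in\calE_p$. Hence $u$ is safe. For the second claim, apply (F2) to $\phi(z)\doteq\sup\{h_C(q)/D_u(q)^{u_C}:C\in\calE_p,\ q\in\calP,\ 0<D_u(q)\le z\}$, with $\sup\emptyset=0$.
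\end{proof}

A \emph{plan} is a vector $m\in[0,\infty)^{\calE_p}$ of visit counts. The MDPs that remain plausible after it are
\[
\calP(m)\doteq\{q\in\calP: m_Cd_C(q)\le1\ \ \forall\,C\in\calE_p\}.
\]
The plan is \emph{$\epsilon$-safe} if $m_Ch_C(q)\le\epsilon$ for all $C\in\calE_p$ and $q\in\calP(m)$. Because $\calP(m\vee m')=\calP(m)\cap\calP(m')$, \emph{the entrywise maximum of two $\epsilon$-safe plans is $\epsilon$-safe}. We call a family of plans $m(t)$ \emph{$o(1)$-safe} if $m(t)$ is $\epsilon(t)$-safe with $\epsilon(t)\to0$ as $t\to\infty$.

\begin{lemma}\label{lem:plans}
If a schedule $u$ is safe, then the plans $(t^{u_C})_C$ are $o(1)$-safe. Conversely, if some $o(1)$-safe plans satisfy $m_C(t)\asymp t^{u_C}$ for all $C$, then $u$ is safe.
\end{lemma}

\begin{proof}
An MDP $q$ is plausible after $(t^{u_C})_C$ exactly when $D_u(q)\le1/t$, which gives the first claim. For the second, suppose $ct^{u_C}\le m_C(t)\le t^{u_C}/c$ for large $t$. Choose $c'>0$ with $(c')^{u_C}\le c$ for all $C$. If $D_u(q)$ is small and positive, put $t=c'/D_u(q)$. Then $q\in\calP(m(t))$, so $h_C(q)\le\epsilon(t)/(ct^{u_C})=o(D_u(q)^{u_C})$. If $D_u(q)=0$, the same bound holds for every large $t$, so $h_C(q)=0$.
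\end{proof}

The next lemma shows that arbitrary plans can do no better than schedules.

\begin{lemma}\label{lem:power}
Fix $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] There is an $\epsilon>0$ such that, for all large $T$, every $\epsilon$-safe plan with entries at most $T$ has $m_C<\eta T$ for all $C$ that are not sustainable.
\item[(b)] The number $w(p)$ is rational. There is an $\epsilon>0$ such that, for every $v\in(0,w(p))$ and all large $T$, the following holds. If an $\epsilon$-safe plan has entries at most $T$ and has $m_C\le T^v$ for all suboptimal $C$, then $\max_Cm_C<\eta T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove a claim. Let $v_C\in(0,1]$ be rational numbers and let $C_*\in\calE_p$. Suppose there are $T_i\to\infty$, $\epsilon_i\to0$, and $\epsilon_i$-safe plans that satisfy, with $T=T_i$,
\begin{align}
m_C\le T^{v_C}\ \ \forall\,C,\qquad m_{C_*}\ge\eta T. \label{eq:caps}
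\end{align}
Then there is a safe schedule $u$ with $u_C\le v_C$ for all $C$ and $u_{C_*}=1$.

For each $t\ge1$, consider the set of $(T,m)$ such that $T\ge t$, the plan $m$ is $(1/t)$-safe, and \eqref{eq:caps} holds. These sets are nonempty and form a definable family. By (F1), choose $(T(t),m(t))$ definably. By (F2), $T(t)\asymp t^\alpha$ for a rational $\alpha\ge1$. Let $u^0$ be a safe schedule and let $\lambda\doteq\min_Cv_C$. Replace $m(t)$ by its maximum with $(T(t)^{\lambda u^0_C})_C$. By Lemma~\ref{lem:plans}, the new plans are $o(1)$-safe, and they still satisfy \eqref{eq:caps}. By (F2), $m_C(t)\asymp(t^\alpha)^{u_C}$ for rational $u_C\in(0,v_C]$, with $u_{C_*}=1$. Lemma~\ref{lem:plans} shows that $u$ is safe, which proves the claim.

If (a) were false, then after passing to a subsequence, the claim with $v_C\equiv1$ would apply to some $C_*$ that is not sustainable. This is a contradiction.

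For (b), let $\Phi(\epsilon,T)$ be the infimum of $1\vee\max\{m_C:C\text{ suboptimal}\}$ over $\epsilon$-safe plans with $\eta T\le\max_Cm_C\le T$. Set $\Phi(\epsilon,T)=T$ if there is no such plan. By (F2), $\Phi(\epsilon,T)\asymp T^{\alpha(\epsilon)}$ for each $\epsilon$, where $\alpha(\epsilon)$ takes finitely many rational values in $[0,1]$. Let $\alpha_0$ be the largest of them. Every safe schedule supplies admissible plans for large $T$, by Lemma~\ref{lem:plans}, so $\alpha_0\le w(p)$. Conversely, let $v\in(\alpha_0,1]$ be rational. After passing to a subsequence to fix $C_*$, the claim applies with $v_C=v$ for suboptimal $C$ and $v_C=1$ otherwise. It gives $w(p)\le v$. Since also $w(p)\le1$, we conclude that $w(p)=\alpha_0$. Any $\epsilon$ with $\alpha(\epsilon)=\alpha_0$ has the required property.
\end{proof}

We now turn to actual trajectories. We generate them from independent \emph{stacks}: each pair $x$ has an i.i.d.\ sequence of outcomes with law $p(\cdot\mid x)$, and its $n$th use reads the $n$th entry. The agent's own randomness is independent of the stacks. Let $N_x(t)$ be the number of uses of $x$ before time $t$, and define the plan $M(t)$ by
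\[
M_C(t)\doteq\min_{x\in C}N_x(t).
\]
The following lemma says that a pair cannot be used often unless a whole component containing it is used often. It is a coarse form of the navigation constraints of Boone \& Maillard (2025), and is proved in Section~\ref{sec:balance}.

\begin{lemma}\label{lem:balance}
There are a constant $\Lambda\ge1$ and an almost surely finite random variable $\Lambda'$ such that, whenever all pairs used before time $t$ lie in $B_p$,
\[
N_x(t)\le\Lambda\max_{C\in\calE_p:\,x\in C}M_C(t)+\Lambda',\quad\forall\,x\in B_p .
\]
\end{lemma}

One might try to show directly that the realized plan $M(T)$ is safe. However, a randomized agent can spread $M(T)$ over many unsafe plans, each dangerous in a different MDP and each of small probability. We instead use closure under maxima to build a single box, and consider the face through which the agent first leaves it.

\begin{theorem}\label{thm:barrier}
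Fix $\epsilon>0$ and numbers $v_C>0$. Let $m(T)$ be the greatest $\epsilon$-safe plan with integer entries $m_C\le T^{v_C}$. Then every $\delta$-safe agent satisfies
\[
\limsup_{T\to\infty}\bbP_p\Big(X_t\in B_p\ \forall\,t,\quad M_C(T)\le T^{v_C}\ \forall\,C,\quad M(T)\not\le m(T)\Big)\le\Gamma\sqrt{\delta/\epsilon}.
\]
\end{theorem}

\begin{proof}
The plan $m=m(T)$ exists because the admissible plans form a finite set that contains $0$ and is closed under maxima. All its entries tend to infinity with $T$. Indeed, for a safe schedule $u$ and any fixed large $t$, the plan $(\lceil t^{u_C}\rceil)_C$ is $\epsilon$-safe by Lemma~\ref{lem:plans}, and it is admissible for large $T$.

Let $n_x\doteq\max_{C\ni x}m_C$. Call $C$ \emph{blocked} if $m_C+1\le T^{v_C}$. Let $A_C$ be the event that at some time $t$, all pairs used so far lie in $B_p$, $N_x(t)\le3\Lambda n_x$ for all $x\in B_p$, and $M_C(t)\ge m_C+1$.

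\medskip\noindent\textbf{Leaving the box}

Suppose the event in the theorem occurs. Let $t\le T$ be the first time at which $M_C(t)>m_C$ for some $C$. This $C$ is blocked, and $M_{C'}(t)\le m_{C'}+1$ for every $C'$. If $1\vee\Lambda'\le\min_{C'}m_{C'}$, then Lemma~\ref{lem:balance} gives $N_x(t)\le3\Lambda n_x$, so $A_C$ occurs. The condition on $\Lambda'$ holds with probability tending to one. It therefore suffices to bound $\bbP_p(A_C)$ for blocked $C$.

\medskip\noindent\textbf{The risk of a blocked face}

By maximality, raising $m_C$ by one gives a plan that is not $\epsilon$-safe. Its plausible set is contained in $\calP(m)$, and $m$ is $\epsilon$-safe, so the violation must occur at $C$. Hence there is a $q\in\calP(m)$ with $(m_C+1)h_C(q)>\epsilon$. In $q$, the probability of failing equals $\bbE_q[\sum_th_{X_t}(q)]$, where the sum is over the steps taken outside the trap. This sum exceeds $\epsilon$ on $A_C$. Therefore $\bbP_q(A_C)\le\delta/\epsilon$.

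\medskip\noindent\textbf{Change of measure}

For $x\in B_p$ we have $d_x(q)\le1/n_x$. So for large $T$, $q(y\mid x)\ge p(y\mid x)/2$ for all $y$, and
\[
\chi^2_x\doteq\sum_{y:\,q(y\mid x)>0}\frac{(p(y\mid x)-q(y\mid x))^2}{q(y\mid x)}\le(1+\sqrt2)^2d_x(q)\le\frac6{n_x}.
\]
The event $A_C$ is determined by the agent's randomness and the first $\lfloor3\Lambda n_x\rfloor$ entries of the stacks of the pairs $x\in B_p$. Under $q$, the likelihood ratio of $p$ to $q$ on these entries has second moment $\prod_x(1+\chi_x^2)^{\lfloor3\Lambda n_x\rfloor}\le e^{18\Lambda|\calX|}$. The Cauchy--Schwarz inequality gives $\bbP_p(A_C)\le e^{9\Lambda|\calX|}\sqrt{\delta/\epsilon}$. Summing over blocked $C$ completes the proof.
\end{proof}

\section{Proof Sketch of Theorems~\ref{thm:core}--\ref{thm:lil}}

This section outlines how the pieces are combined. Complete proofs are in Appendix~\ref{sec:proofs}.

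The impossibility parts of Theorems~\ref{thm:rate} and \ref{thm:regret} follow from Theorem~\ref{thm:barrier} and Lemma~\ref{lem:power}. An agent with too high a reward rate, or too small a regret, would have to leave the box. As in the logarithmic lower bounds of Graves \& Lai (1997), the agent is constrained by alternatives that it has not excluded. Here those alternatives approach $p$ as time passes, which is why the cost is polynomial.

The achievability parts use two agents, defined in Section~\ref{sec:agents}. Both keep a confidence set of MDPs and act in blocks of doubling length. A block is run only if its worst-case risk over the confidence set fits within a summable budget, so the agents are safe in every class. Neither computes a schedule. The key point (Lemma~\ref{lem:bottleneck}) is that, for \emph{every} safe schedule, the component that lags furthest behind it is eventually always allowed to run. An agent that runs the shortest allowed block whenever it cannot exploit therefore competes with all safe schedules at once.

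Theorem~\ref{thm:lil} is proved separately in Section~\ref{sec:lil}. Its iterated logarithm is the one that Farrell (1964) found for sequential tests, and our lower bound sums over scales in the manner of Karp \& Kleinberg (2007).

\section{Conclusions}

We have shown that, for an agent with a model class and a fallback policy, the limit of what one stream of experience can solve is set by a comparison between hazard and evidence. Exploring an action requires only that its hazard vanish as the alternatives approach the truth. Sustaining it requires the hazard to vanish faster than the evidence, and the orders of vanishing determine the regret. Hence there are classes in which an optimal policy can be learned off-policy but cannot safely be followed.

The results have several limits. They treat every trap as unacceptable, and so do not cover irreversible moves that are beneficial. Removing the fallback assumption is open, as is an exact criterion for general classes that are not subanalytic. Our guarantees are asymptotic, and our agents are neither model-free nor computationally efficient.

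\section*{References}
\begingroup
\parskip=5pt
\parindent=0pt
\def\hangin{\hangindent=0.2in}

\hangin Abounadi, J., Bertsekas, D., Borkar, V. S. (2001). Learning algorithms for Markov decision processes with average cost. \emph{SIAM Journal on Control and Optimization}.

\hangin Bartlett, P. L., Tewari, A. (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. \emph{Conference on Uncertainty in Artificial Intelligence}.

\hangin Boone, V., Maillard, O.-A. (2025). The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.

\hangin Chatterjee, K., Doyen, L., Raskin, J.-F., Sankur, O. (2025). The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.

\hangin Cover, T. M., Thomas, J. A. (2006). \emph{Elements of Information Theory}, second edition. Wiley.

\hangin de Alfaro, L. (1997). \emph{Formal Verification of Probabilistic Systems}. PhD thesis, Stanford University.

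\hangin Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics}.

\hangin Graves, T. L., Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization}.

\hangin Jaksch, T., Ortner, R., Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}.

\hangin Karp, R. M., Kleinberg, R. (2007). Noisy binary search and its applications. \emph{ACM-SIAM Symposium on Discrete Algorithms}.

\hangin Lee, J., Ryu, E. K., Aggarwal, V. (2026). Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729.

\hangin Miller, C. (1994). Expansions of the real field with power functions. \emph{Annals of Pure and Applied Logic}.

\hangin Moldovan, T. M., Abbeel, P. (2012). Safe exploration in Markov decision processes. \emph{International Conference on Machine Learning}.

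\hangin Puterman, M. L. (1994). \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley.

\hangin Raskin, J.-F., Sankur, O. (2014). Multiple-environment Markov decision processes. \emph{Foundations of Software Technology and Theoretical Computer Science}.

\hangin Ryabko, D., Hutter, M. (2008). On the possibility of learning in reactive environments with arbitrary dependence. \emph{Theoretical Computer Science}.

\hangin Saligrama, V. (2026). When can safe controllers adapt? Information before commitment. arXiv:2607.16895.

\hangin Sui, Y., Gotovos, A., Burdick, J., Krause, A. (2015). Safe exploration for optimization with Gaussian processes. \emph{International Conference on Machine Learning}.

\hangin Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.

\hangin Turchetta, M., Berkenkamp, F., Krause, A. (2016). Safe exploration in finite Markov decision processes with Gaussian processes. \emph{Conference on Neural Information Processing Systems}.

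\hangin van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}.

\hangin Wan, Y., Naik, A., Sutton, R. S. (2021). Learning and planning in average-reward Markov decision processes. \emph{International Conference on Machine Learning}.

\hangin Wan, Y., Sutton, R. S. (2022). On convergence of average-reward off-policy control algorithms in weakly communicating MDPs. arXiv:2209.15141.

\hangin Wan, Y., Yu, H., Sutton, R. S. (2024). On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262.

\hangin Yu, H., Wan, Y., Sutton, R. S. (2025). Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. arXiv:2512.06218.

\endgroup

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:balance}}\label{sec:balance}

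Let $2\kappa$ be the least positive probability in $p$. By the strong law of large numbers, there is an almost surely finite $J\ge0$ such that, for all $n$, each possible outcome of each pair occurs at least $\kappa n-J$ times among the first $n$ entries of its stack. Put
\[
\xi\doteq\frac{\kappa}{2|\calX|},\qquad\Lambda\doteq\xi^{-|\calX|},\qquad\Lambda'\doteq\frac{2\Lambda(J+1)}{\kappa}.
\]
Fix $t$ and $x\in B_p$ with $N_x\doteq N_x(t)>\Lambda'$. One of the $|\calX|$ disjoint intervals $[\xi^{i+1}N_x,\xi^iN_x)$, $0\le i<|\calX|$, contains the count of no pair. For this $i$, let $n\doteq\xi^iN_x$ and $G\doteq\{x':N_{x'}(t)\ge n\}$. Then $x\in G$ and $n\ge N_x/\Lambda>2(J+1)/\kappa$. The pairs outside $G$ have been used at most $|\calX|\xi n=\kappa n/2$ times in total.

Let $(s,a)\in G$, let $s'$ be a possible successor, and let $U$ be the set of states reachable from $s'$ using $G$, including $s'$. Suppose $s\notin U$. Then the trajectory has entered $U$ at least $\kappa n-J>\kappa n/2+1$ times. It can leave $U$ only by a pair outside $G$, so it has left at most $\kappa n/2$ times. This is impossible. Hence every possible transition of $G$ lies on a cycle of transitions of $G$. The pairs of $G$ at the states reachable using $G$ from the state of $x$ therefore form a component $C\subseteq B_p$. It contains $x$, and $M_C(t)\ge n\ge N_x/\Lambda$. \qed

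\subsection{Two Safe Agents}\label{sec:agents}

Fix $\delta\in(0,1)$, and define
\[
\beta(n)\doteq(|\calY|+2)\log(n+1)+\log(2|\calX|/\delta),\qquad\epsilon_j\doteq\delta\,2^{-|\calX|-3}j^{-2}.
\]
The agents act in blocks. Before each block they use the counts $N_x$ and the empirical outcome distributions $\hat p_x$ to compute
\[
\calK\doteq\big\{q\in\calP: H^2(\hat p_x,q(\cdot\mid x))\le\beta(N_x)/N_x\text{ whenever }N_x\ge1\big\},\qquad\bar h_x\doteq\sup_{q\in\calK}h_x(q),
\]
with $\sup\emptyset=0$. Note that $\bar h_x=0$ for $x\in F$.

For a nonempty set $C\subseteq\calX$ and an integer $j\ge1$, let $W_j\doteq\{x:\bar h_x\le\epsilon_j/j\}$. The \emph{block} $(C,j)$ has two parts.
\begin{enumerate}
\item \emph{Travel.} Choose uniformly among the pairs of $W_j$ at the current state, until a state of $C$ is reached or $j$ steps have passed.
\item \emph{Stay.} For $2^j$ steps, choose uniformly among the pairs of $C$ at the current state. At a state with no such pair, use the fallback policy.
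\end{enumerate}
The block is \emph{cleared} if $\bar h_x\le\epsilon_j2^{-j}$ for all $x\in C$, and some state of $C$ can be reached from $s_0$ by zero or more previously observed transitions of pairs in $W_j$. Only cleared blocks are run. The blocks $(F,j)$ are always cleared.

Each nonempty $C\subseteq\calX$ has a \emph{level} $j_C$, initially $1$, and its \emph{next block} is $(C,j_C)$. To \emph{advance} $C$ is to run its next block and increase $j_C$ by one. The \emph{score} of $C$ is the mean reward in the stay of its latest advance. A \emph{survey to height $\ell$} repeatedly advances any set whose level is at most $\ell$ and whose next block is cleared, until there is none.

A set \emph{looks like a component} if all its pairs have been used and it is closed and communicating with respect to the transitions observed so far. The agents run in phases $k=1,2,\dots$. In phase $k$, a set is \emph{established} if it looks like a component and its level is at least $1+k^{1/3}$. An established set is \emph{leading} if its score is within $1/k$ of the highest score of an established set. Ties below are broken in a fixed order.

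\medskip\noindent\textbf{Agent 1, phase $k$.} Survey to height $k-\sqrt k$. Among the established sets $C$ for which $(C,k)$ is cleared, take one with the highest score, or take $C=F$ if there is none. Run $(C,k)$ without changing any level or score.

\medskip\noindent\textbf{Agent 2, phase $k$.} Survey to height $\sqrt k$. If the next block of some leading set is cleared, advance that set. Otherwise, advance a set of lowest level among those whose next block is cleared.

\begin{lemma}\label{lem:good}
Under Assumption~\ref{assu:fallback}, for either agent and any $p\in\calP$, there is an event $\Omega$ of probability at least $1-\delta$ on which the agent never fails, $p\in\calK$ at all times, and the following hold.
\begin{enumerate}
\item[(i)] There is a constant $c>0$ such that, in all but finitely many of the blocks $(C,j)$ in which $C$ is a component, the travel reaches $C$, the stay uses each pair of $C$ at least $c2^j$ times, and the mean reward of the stay is within $2^{-j/3}$ of $r(C)$.
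\item[(ii)] For all large $k$, every established set $C$ is a component contained in $Z_p$, and its score is $r(C)+o(1/k)$.
\item[(iii)] Every pair of $B_p$ is used infinitely often, all possible transitions of $B_p$ are observed, and $j_C\to\infty$ for every $C\in\calE_p$.
\end{enumerate}
In particular, both agents are $\delta$-safe.
\end{lemma}

\begin{proof}
The empirical distribution $\hat\mu$ of $n$ samples from a distribution $\mu$ on $\calY$ satisfies $\bbP(\mathrm{KL}(\hat\mu\|\mu)>z)\le(n+1)^{|\calY|}e^{-nz}$ (Cover \& Thomas 2006, Theorem 11.2.1). Also $H^2\le\mathrm{KL}$. A union bound over the stacks and over $n$ shows that $p\in\calK$ at all times, except with probability $\delta/2$.

A cleared block $(C,j)$ that begins with $p\in\calK$ fails with probability at most $2\epsilon_j$. For each $j$, at most $2^{|\calX|}$ blocks with index $j$ are run: one for each nonempty set, and one more by Agent 1. Since $\sum_j2^{|\calX|+1}\epsilon_j\le\delta/2$, with probability at least $1-\delta$ the agent never fails and $p\in\calK$ at all times. We show that (i)--(iii) hold almost surely on this event. On it, the triangle inequality for $H$ gives
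\begin{align}
d_x(q)\le4\beta(N_x)/N_x\quad\text{for all }q\in\calK\text{ and all }x\text{ with }N_x\ge1. \label{eq:conf}
\end{align}

(i) In a cleared block, every state has a path to $C$ of length at most $2|\calS|$ that uses only $W_j$. The path follows $F$ to $s_0$ and then the observed route. So the probability that the travel lasts $j$ steps without arriving or failing decreases geometrically in $j$. After arrival at a component, the stay follows an irreducible finite Markov chain. Its pair frequencies and its mean reward then have mean squared error $O(2^{-j})$. Let $c$ be half of the least positive entry of any $\mu_C$. By Chebyshev's inequality, the stay violates the claim with probability $O(2^{-j/3})$. The Borel--Cantelli lemma gives (i).

(ii) Suppose a block $(C,j)$ with $j\ge2|\calS|$ begins when $C$ looks like a component but is not one. Then some possible outcome of a pair in $C$ has not been observed. The block can travel to $C$, follow observed transitions to that pair, and produce that outcome. So it produces a new outcome with conditional probability at least a positive constant. There are finitely many outcomes to be discovered, so by the conditional Borel--Cantelli lemma there are finitely many such blocks.

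The set of observed transitions is eventually constant, and a set with bounded level is not established for large $k$. So for large $k$, every established set is a component that is advanced infinitely often. Its blocks are cleared for arbitrarily large $j$. For large $j$, all pairs in $W_j$ have zero hazard, because $\bar h_x\ge h_x(p)$. Thus the component lies in $Z_p$. By (i), the error of its score is at most $2^{-k^{1/3}/3}=o(1/k)$.

(iii) The survey heights tend to infinity. So if each fixed block $(C,j)$ is cleared from some time on, then $j_C\to\infty$. This applies to $B_0$ in \eqref{eq:chain}. If $j_{B_i}\to\infty$, then (i) and \eqref{eq:conf} give $\sup_{q\in\calK}d_{B_i}(q)\to0$, and \eqref{eq:vouch} gives $\bar h_x\to0$ for $x\in B_{i+1}$. Since $s_0$ is a state of $B_{i+1}$, it follows that $j_{B_{i+1}}\to\infty$. By induction, every pair of $B_p$ is used infinitely often and has $\bar h_x\to0$. Almost surely, all possible transitions of these pairs are then observed. Hence each fixed block $(C,j)$ with $C\in\calE_p$ is cleared from some time on.
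\end{proof}

Given a schedule $u$, define the agent's \emph{progress} between blocks as
\[
\tau\doteq\min_{C\in\calE_p}2^{j_C/u_C}.
\]
A component that attains the minimum is a \emph{bottleneck}. These notions are used only in the analysis.

\begin{lemma}\label{lem:bottleneck}
Suppose Assumptions~\ref{assu:fallback} and \ref{assu:tame} hold. Let $u$ be a safe schedule and let $\sigma$ be as in Lemma~\ref{lem:exist}. On $\Omega$, the following hold from some time on.
\begin{enumerate}
\item[(i)] Every block $(C,j)$ with $C\in\calE_p$ and $2^j\le\tau^{u_C+\sigma/4}$ is cleared. In particular, the next block of a bottleneck is cleared.
\item[(ii)] A survey to height $\ell$ ends with $\tau\ge2^\ell$ and with every $C\in\calE_p$ established.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:good}, $\tau\to\infty$, and eventually $N_x\ge c2^{j_C-1}\ge c\tau^{u_C}/2$ for all $x\in C\in\calE_p$. The function $\beta(n)/n$ is decreasing, so \eqref{eq:conf} gives $d_C(q)=O(\tau^{-u_C}\log\tau)$ uniformly over $q\in\calK$. Hence $D_u(q)\le\tau^{-1+o(1)}$ on $\calK$. By Lemma~\ref{lem:exist}, eventually
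\[
\bar h_x\le\tau^{-u_C-\sigma/2},\quad\forall\,x\in C\in\calE_p .
\]
If $2^j\le\tau^{u_C+\sigma/4}$, then $j=O(\log\tau)$, so $\tau^{-\sigma/4}\le\epsilon_j/j$ for large $\tau$. Thus $\bar h_x\le\epsilon_j2^{-j}$ on $C$. Since $B_p\in\calE_p$, we also have $B_p\subseteq W_j$. All transitions of $B_p$ have been observed, so the required route exists. This proves (i).

By (i), a survey cannot end while a bottleneck has level at most $\ell$. As all exponents are at most $1$, it ends with $\tau\ge2^\ell$. Then $j_C\ge u_C\ell$ for all $C\in\calE_p$. For either agent, this exceeds $1+k^{1/3}$ when $k$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

Part (a) is contained in Lemma~\ref{lem:good}. For (b), note that in $p$ the first pair used outside $B_p$ must be at a state of $B_p$. Let $x\notin B_p$ be a pair at such a state. The core does not vouch for $x$. So there are $c_x>0$ and $q_1,q_2,\ldots\in\calP$ with $d_{B_p}(q_i)\to0$ and $h_x(q_i)\ge c_x$.

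Let $A$ be the event that $x$ is the first pair used outside $B_p$ and is used before a fixed time $t$. Safety in $q_i$ gives $c_x\bbP_{q_i}(A)\le\delta$. The probability of $A$ is a polynomial in the dynamics restricted to $B_p$, so $\bbP_{q_i}(A)\to\bbP_p(A)$. Thus $\bbP_p(A)\le\delta/c_x$. Let $t\to\infty$ and sum over $x$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

\textbf{Part (a).} Use Agent 1 and work on $\Omega$. Let $u$ be a safe schedule with $u_{C_*}=1$, where $r(C_*)=\rho(p)$. For large $k$, the survey ends with $\tau\ge2^{k-\sqrt k}$, so $2^k\le\tau^{1+\sigma/4}$. By Lemma~\ref{lem:bottleneck}, $C_*$ is established and $(C_*,k)$ is cleared. There are finitely many components. So by Lemma~\ref{lem:good}, for large $k$ the set chosen in phase $k$ is a component with rate at least $\rho(p)$, and the travel reaches it.

At a time $T$ in phase $k\ge2$, we have $T\ge2^{k-1}$. The surveys and travels so far have taken $O(2^{k-\sqrt k}+k^2)=o(T)$ steps. For each component $C$, let $f_C$ solve the Poisson equation of the uniform policy on $C$. During a stay that begins inside a component $C$, the quantities $R_{t+1}-r(C)+f_C(S_{t+1})-f_C(S_t)$ are bounded martingale differences. Set them to zero at all other times. Their sum up to time $T$ is $o(T)$ almost surely, and the terms in $f_C$ telescope to $O(k)$. Hence $\liminf_T\bar R_T\ge\rho(p)$.

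\medskip\noindent\textbf{Part (b).} Fix $\eta'\in(0,1]$, and take $\epsilon$ from Lemma~\ref{lem:power}(a) for $\eta'$. Apply The\-o\-rem~\ref{thm:core}(b), and Theorem~\ref{thm:barrier} with $v_C\equiv1$. With probability at least $1-\Gamma\delta-\Gamma\sqrt{\delta/\epsilon}-o(1)$, the agent never leaves $B_p$ and
\begin{align}
M_C(T)<\eta'T\quad\text{for all }C\in\calE_p\text{ that are not sustainable}. \label{eq:rare}
\end{align}

Suppose the agent never leaves $B_p$. By the strong law for martingales, almost surely $N(T)/T$ approaches the set of stationary distributions on the pairs of $B_p$, and $\bar R_T$ differs by $o(1)$ from the expected reward under $N(T)/T$. Every such stationary distribution is a mixture of the $\mu_C$ with $C\in\calE_p$. To see this, choose one pair at each state of its support, take a recurrent class $C$ of the resulting policy, subtract as large a multiple of $\mu_C$ as possible, and repeat. Thus there are mixture weights $\lambda_C(T)$ such that
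\[
N(T)/T=\sum_C\lambda_C(T)\mu_C+o(1),\qquad\bar R_T=\sum_C\lambda_C(T)r(C)+o(1).
\]
The first equation gives $\lambda_C(T)\min_{x\in C}\mu_C(x)\le M_C(T)/T+o(1)$. Under \eqref{eq:rare}, the second then gives $\bar R_T\le\rho(p)+\Gamma\eta'+o(1)$. Choosing first $\eta'$ and then $\delta$ small enough proves (b).

\medskip\noindent\textbf{Solvability.} If $\rho=r_*$ on $\calP$, then (a) shows that $\calP$ is solvable. Otherwise, choose $p$ and $\eta\in(0,1/2)$ with $\rho(p)+\eta<r_*(p)$. By (b) and Fatou's lemma, for small $\delta$ every $\delta$-safe agent has $\bbP_p(\liminf_T\bar R_T\ge r_*(p))\le\eta$. So $\calP$ is not solvable. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

Let $p\in\calP_*$. Rationality of $w(p)$ is part of Lemma~\ref{lem:power}. To see that $w(p)<1$, take a safe schedule $u$ with $u_{C_*}=1$ for an optimal $C_*$, and let $\sigma$ be as in Lemma~\ref{lem:exist}. Raise $u_{C_*}$ to $1+\sigma/2$. Raising an exponent does not decrease $D_u(q)$ when all $d_C(q)\le1$, so Lemma~\ref{lem:exist} shows that \eqref{eq:safe} still holds. Condition \eqref{eq:safe} is unchanged when all exponents are multiplied by one constant. Dividing them by $1+\sigma/2$ gives a safe schedule in which every suboptimal component has exponent less than $1$.

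\medskip\noindent\textbf{Part (a).} Use Agent 2 and work on $\Omega$. Fix a safe schedule $u$, and let $w_u$ be its largest exponent on a suboptimal component, or $0$ if there is none. For large $k$, all components in $\calE_p$ are established after the survey, and one of them is optimal. By Lemma~\ref{lem:good}(ii), the leading sets are then exactly the established sets that are optimal.

Let $T$ be a time in phase $k$. Every completed advance $(C,j)$ has $2^j\le T$, so all levels are at most $1+\log_2T$. Each phase includes an advance, so $k=O(\log T)$. Apart from finitely many exceptional blocks, regret has three sources.
\begin{enumerate}
\item Surveys take $O(2^{\sqrt k})=T^{o(1)}$ steps in total.
\item An advance of a leading set incurs regret only during its travel, by \eqref{eq:gap}. These advances contribute $O(\log^2T)$.
\item Suppose no leading set has a cleared next block. A bottleneck $C$ is established and its next block is cleared, so $C$ is suboptimal. Some component has exponent $1$, so $\tau\le2T$. Hence $2^{j_C}=\tau^{u_C}\le(2T)^{w_u}$. The agent advances a set of level at most $j_C$, which takes $O(T^{w_u})$ steps. There are at most $k$ such advances.
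\end{enumerate}
Therefore $\Reg_T\le T^{w_u+o(1)}$. The event $\Omega$ does not depend on $u$, so we may take the infimum over safe schedules.

\medskip\noindent\textbf{Part (b).} Let $\eta\doteq1/(2\Lambda|\calX|)$ and take $\epsilon$ from Lemma~\ref{lem:power}(b). This $\epsilon$ depends only on $p$ and $\calP$. Choose $v'\in(v,w(p))$. Put $v_C=v'$ for suboptimal $C$ and $v_C=1$ otherwise. For large $T$, the plan of Theorem~\ref{thm:barrier} satisfies $\max_Cm_C(T)<\eta T$.

Suppose the agent never leaves $B_p$ and $\Reg_T\le T^v$. By \eqref{eq:gap}, each suboptimal component contains a pair with positive gap. So for large $T$, $M_C(T)\le T^{v_C}$ for all $C$. On the other hand, Lemma~\ref{lem:balance} gives $T\le|\calX|(\Lambda\max_CM_C(T)+\Lambda')$. Unless $\Lambda'>T/(2|\calX|)$, it follows that $\max_CM_C(T)\ge\eta T$, and so $M(T)\not\le m(T)$. Theorems~\ref{thm:core}(b) and \ref{thm:barrier} now give
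\[
\limsup_T\bbP_p(\Reg_T\le T^v)\le\Gamma\delta+\Gamma\sqrt{\delta/\epsilon},
\]
which has the required form. \qed

\subsection{Proofs of Corollaries~\ref{cor:decide} and \ref{cor:convex}}

By Lemmas~\ref{lem:plans} and \ref{lem:power}(a), a component $C\in\calE_p$ is sustainable if and only if, for all $\epsilon>0$ and $T_0$, there are a $T>T_0$ and an $\epsilon$-safe plan with entries at most $T$ and $m_C=T$. This is a first-order condition on $p$ over the ordered field of reals. So are \eqref{eq:vouch}, the property of being a component, and the linear equations that define $r(C)$. There are only finitely many possible sets $Z_p$ and chains \eqref{eq:chain}. Thus the statement that $\rho(p)=r_*(p)$ for all $p\in\calP$ can be written effectively as a first-order sentence. Such sentences are decidable (Tarski 1951). This proves Corollary~\ref{cor:decide}.

For Corollary~\ref{cor:convex}, let $u$ be a safe schedule with $u_C=1$, let $q\in\calP$, and put $q_z\doteq(1-z)p+zq$. Since $H^2$ is at most the $\ell_1$ distance and all exponents are at most $1$, we have $D_u(q_z)=O(z)$. But $h_C(q_z)=zh_C(q)$, so \eqref{eq:safe} forces $h_C(q)=0$. Conversely, if $h_C$ vanishes on $\calP$, then raising $u_C$ to $1$ in any safe schedule preserves \eqref{eq:safe}. \qed

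\subsection{Proof of Theorem~\ref{thm:lil}}\label{sec:lil}

Call an inspection \emph{positive} if it pays $1/2$.

\medskip\noindent\textbf{Sufficiency.} Fix $\delta$, and let $\lambda_k\doteq\sqrt{2^{-k}\log(2k^2/\delta)}$. In stage $k=1,2,\dots$, the agent inspects $2^k$ times. If the fraction of positive results in this stage exceeds $1/2+\lambda_k$, it raises an alarm and inspects forever. Otherwise it works $\lfloor a_k2^k\rfloor$ times. The numbers $a_k>0$ will be chosen so that $a_k\le a_{k+1}\le2a_k$ and $a_k\to\infty$.

For $\theta=0$, Hoeffding's inequality bounds the probability of an alarm by $\sum_k\delta/(2k^2)<\delta$. Without an alarm, the fraction of steps spent inspecting tends to zero, so $\bar R_T\to1$.

For $\theta>0$, let $k_\theta$ be the least index such that $\lambda_k\le\theta/2$ for all $k\ge k_\theta$. Then
\[
2\theta^{-2}\le2^{k_\theta}=O\big(\theta^{-2}\log\log(1/\theta)\big),
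\]
with a constant depending only on $\delta$. Stage $k_\theta+i$ passes without an alarm with probability at most $\exp(-2^{k_\theta+i}\theta^2/2)\le\exp(-2^i)$. So the expected number of work steps is $O(a_{k_\theta}2^{k_\theta})$. The probability of failing is therefore at most $c\,a_{k_\theta}g(\theta)$, where $c$ depends only on $\delta$ and $g(\theta)\doteq\log\log(1/\theta)/\psi(\theta)$.

By hypothesis, $g$ is bounded and tends to $0$ as $\theta\downarrow0$. So $g_k\doteq\sup\{g(\theta):k_\theta\ge k\}$ decreases to $0$. Take $a_k\doteq\min_{i\le k}2^{k-i}\delta/(cg_i)$. This sequence has the properties stated above, and it makes the agent $\delta$-safe. If $\theta>0$ and the agent does not fail, then almost surely it raises an alarm and earns the optimal rate.

\medskip\noindent\textbf{Necessity.} Take an agent that witnesses solvability for $\delta=1/10$. Suppose that $\psi(2^{-m})\le K\log m$ for some $K$ and infinitely many $m$. By monotonicity of $\psi$, it suffices to derive a contradiction.

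Run the agent with failures suppressed, so that every work step pays $1$. Let $V(n)\in[0,\infty]$ be the number of work steps before the $(n+1)$th inspection, counting all work steps if that inspection never occurs. It is determined by the agent's randomness and the first $n$ entries of the inspection stack. For $\theta=0$, we have $V(n)/n\to\infty$ with probability at least $0.9$. So for a large enough $n_0$, the stopping time
\[
\nu\doteq\inf\{n\ge n_0:V(n)<16Kn\}
\]
satisfies $\bbP_0(\nu<\infty)\le0.2$.

For $\theta=2^{-k}$, put $l_k\doteq\lfloor1/(200\theta^2)\rfloor$ and $n_k\doteq\lceil1/(16Kh(\theta))\rceil$. Choose $k_0\ge2$ such that $n_k\ge n_0$ for $k\ge k_0$, and consider such a $k$. If $\nu>n_k$, the run contains at least $1/h(\theta)$ work steps. With failures restored, such a run fails with probability at least $1-e^{-1}$. Safety therefore gives $\bbP_\theta(\nu>n_k)\le0.2$.

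The KL divergence of one inspection under $\theta$ from one under $0$ is at most $4\theta^2$. By Pinsker's inequality, $\bbP_\theta(\nu\le l_k)\le0.3$. Thus $E_k\doteq\{l_k<\nu\le n_k\}$ has $\bbP_\theta(E_k)\ge1/2$. The data processing inequality gives
\[
\tfrac12\log\frac1{\bbP_0(E_k)}-\log2\le4\theta^2n_k\le\frac{\psi(\theta)}{4K}+\frac14 .
\]
Now let $m$ be large with $\psi(2^{-m})\le K\log m$. For $k_0\le k\le m$, monotonicity gives $\psi(2^{-k})\le K\log m$, and hence $\bbP_0(E_k)\ge m^{-1/2}/7$. On $E_k$ we have $4^k/200<\nu\le4^k\log m+1$, so at most $O(\log\log m)$ of these events occur together. Summing over $k$ gives $(m-k_0)m^{-1/2}=O(\log\log m)$, which is false for large $m$. \qed

\end{document}
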